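# Stochastic tree ensembles regrown in random order are minimax optimal for high-dimensional additive regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves finite-sample risk bounds for XBART, an ensemble method that repeatedly discards one of its $L$ trees and grows a replacement from the root. The design is arbitrary, the errors are sub-Gaussian, and all cutpoints are searched. When $p\ge n$ and $\log p=o(n)$, a single draw with $L\asymp\sqrt{n/\log p}$ attains the minimax rate $\sqrt{\log p/n}$ over additive functions of bounded total variation. This is shown in two settings. In the first, the depth and the number of sweeps are bounded, each fit is initialized at $y/L$, the variance parameters may be sampled within wide limits, and the order of updates is random after the first sweep. In the second, the depth is unrestricted, the order is always random, $\sigma$ is a fixed upper bound on the noise level, and the leaf prior variance is a small multiple of $\sigma^2/n$. The bound then holds at every iteration after logarithmically many sweeps, and under the unique stationary distribution. With different tuning, the second setting yields the rate $(\log p/n)^{1/3}$ for a class of ratios of additive functions with interactions of arbitrarily high order. Finally, when the variance parameters are fixed and $\sigma$ bounds the noise level, any BART MCMC chain started from such a draw retains the risk bound at every iteration, whether or not it mixes.

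## 1 Introduction

Random forests (Breiman, 2001), boosted trees (Chen and Guestrin, 2016) and Bayesian additive regression trees, or BART (Chipman et al., 2010), are standard tools for regression on tabular data. Their sharpest guarantees often concern an object other than the one that is computed. Near-optimal rates are known for exact BART posteriors (Linero and Yang, 2018; Ročková and van der Pas, 2020), for exact least squares over a class of tree ensembles (Ki and Guntuboyina, 2026), and for ensembles with idealized or purely random splits (Hiabu et al., 2020; McCartan and Huang, 2026).

Less is known about the algorithms themselves. Greedy trees and random forests are consistent for additive functions (Scornet et al., 2015), but the bound of Klusowski and Tian (2024) for arbitrary high-dimensional designs decays only like $1/\log n$. Single trees are provably inefficient on additive models (Tan et al., 2022). Samplers for Bayesian trees can slow down as the sample grows (Kim and Ročková, 2023; Tan et al., 2024).

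XBART (He et al., 2019; He and Hahn, 2023) replaces the local moves of BART by the complete regrowth of a tree. He and Hahn prove consistency for one tree, under a condition verified for additive functions. They also show that a modified forest chain has a stationary distribution, and report that XBART is an effective initialization for BART. Their analysis does not say how accurate the forest is, where a stationary distribution puts its mass, or why the warm start works. The difficulty is that regrowth is neither a Gibbs step nor a descent step. The new tree can be worse than the one it replaces, and deep trees insert interactions into the residual that later greedy splits may be unable to detect.

The present paper shows that the forest can nevertheless be minimax optimal. The main observation is that, when the discarded tree is chosen at random, the average cost of discarding it is determined by the fit of the whole ensemble. Nothing need be known about whether the replacement resembles its predecessor. Section 2 describes the algorithm. Section 3 gives two oracle inequalities, one for short runs with bounded depth and flexible variance parameters, and one for arbitrarily long runs with unrestricted depth and strongly shrunken leaves. Both give the minimax rate for high-dimensional additive functions of bounded variation, and the second also covers a class of non-additive functions.

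Furthermore, for fixed variance parameters, Section 4 bounds the Kullback–Leibler divergence between the law of an XBART draw and the BART posterior. It follows that warm-start BART needs no burn-in to attain the same rate. The proofs are in Section 5.

Several ingredients are borrowed. Klusowski and Tian (2024) relate the gain of a split to total variation. The first sweep in Theorem 1 resembles the relaxed greedy algorithm (Jones, 1992; Barron et al., 2008), which, like the lasso, attains rates of this kind when applied to a dictionary of stumps. The change-of-measure arguments follow the PAC-Bayesian and variational literature (Catoni, 2007; Alquier and Ridgway, 2020; Zhang and Gao, 2020). Tan et al. (2024) also randomize the order of updates, in their study of BART MCMC. The contribution here is the control of repeated, non-reversible regrowth of deep trees. To my knowledge, it gives the first optimal rates for XBART and for warm-start BART.

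## 2 A recursive fitting algorithm with random updates

The predictor matrix is a fixed $n\times p$ array with $n\ge2$. Functions are identified with their vectors of values on its rows. Write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_n^2=\|\cdot\|^2/n$, and
$$\ell=\log(2np).$$
The tree prior has parameters $\alpha\in(0,1)$ and $\beta>0$. Constants $C$ depend on these two numbers only and may change from line to line.

### 2.1 Growing a single tree

GrowFromRoot takes a target $R\in\mathbb R^n$, an error variance $\sigma^2$ and a leaf prior variance $\tau$. Put
$$\lambda=\sigma^2/\tau,\qquad \eta=n/\lambda .$$
A node is a nonempty set $A$ of observations, with size $n_A$, sum $s_A=\sum_{i\in A}R_i$ and depth $d$. Its marginal likelihood, omitting factors that cancel, is
$$m(A)=(1+n_A/\lambda)^{-1/2}\exp\left\{\frac{s_A^2}{2\sigma^2(\lambda+n_A)}\right\}.$$

The candidate set $\mathcal C_A$ consists of all rules $x_j\le v$, with $v$ a value of variable $j$ observed in $A$, that give two nonempty children. Thus $|\mathcal C_A|\le np$. At the maximum depth $D\in\{1,2,\dots,\infty\}$ the set is empty. For a candidate $c$ with children $A',A''$, let $B_A(c)=m(A')m(A'')/m(A)$. With $q_d=\alpha(1+d)^{-\beta}$ and $\omega_d=q_d/(1-q_d)$, the probabilities of splitting at $c$ and of stopping are
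$$P(c)=\frac{\omega_dB_A(c)}{|\mathcal C_A|Z_A},\qquad P(\emptyset)=\frac1{Z_A},\qquad Z_A=1+\frac{\omega_d}{|\mathcal C_A|}\sum_{c\in\mathcal C_A}B_A(c).\tag{1}$$
A node without candidates has $Z_A=1$. Once the recursion has produced a tree $T$, its leaves receive independent values
$$\mu_A\sim N\left(\bar\mu_A,\ \frac{\sigma^2}{\lambda+n_A}\right),\qquad \bar\mu_A=\frac{s_A}{\lambda+n_A},\tag{2}$$
and the fit is $g=\sum_A\mu_A1_A$. This is Algorithm 2 of He and Hahn (2023) for Gaussian regression, including its null cutpoint.

Setting $B_A\equiv1$ in (1) defines the tree prior $\pi$. The BART prior $\Pi_0$ draws $L$ independent trees from $\pi$, with independent $N(0,\tau)$ leaf values.

### 2.2 Tree ensembles

The ensemble holds $L$ fits $g_1,\dots,g_L$. An *update* selects an index $h$ and replaces $g_h$ by the output of GrowFromRoot on the partial residual
$$R=y-\sum_{h'\ne h}g_{h'}.$$
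A *sweep* consists of $L$ updates, and $F_t$ denotes the sum of the fits after $t$ updates. An update is *random* if $h$ is uniform on $\{1,\dots,L\}$, independently of the data and the past. The published algorithm visits the indices cyclically.

## 3 Risk bounds for XBART regression

Suppose that $y=f+\varepsilon$, where the errors are independent, centered, and satisfy $\mathbb E e^{a\varepsilon_i}\le e^{a^2\bar\sigma^2/2}$ for all real $a$. Any upper bound on the noise level can serve as $\bar\sigma$. Expectations are over both the errors and the algorithm.

Let $\mathcal H$ be the family of sets $\{i:x_{ij}\le v\}$ and $\{i:x_{ij}>v\}$, which includes the full sample. Define
$$V(u)=\min\Big\{\sum_{H\in\mathcal H}|a_H|:\ u=\sum_{H\in\mathcal H}a_H1_H\Big\}.$$
If $u=a+\sum_ju_j(x_j)$, with each $u_j$ vanishing at the smallest observed value, then $V(u)\le|a|+\sum_j\mathrm{TV}(u_j)$. Infima over $u$ below range over additive functions. The theorems place no restriction on $f$ itself.

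### 3.1 Short runs

**Theorem 1.** *Let $D<\infty$ and let $I\ge1$ be an integer. Initialize every $g_h$ at $y/L$, visit $h=1,\dots,L$ in the first sweep, and use random updates afterwards. Before each update, $\sigma$ and $\tau$ may be reset by any rule depending on the data and the past, possibly at random, subject to*
$$0<\sigma\le\bar\sigma,\qquad 1\le n\tau/\sigma^2\le n^3.\tag{3}$$
*Then $\mathbb E\|F_t-f\|_n^2\le C\mathcal R_1$ for $L\le t\le IL$, where*
$$\mathcal R_1=I\,\inf_u\left\{\|f-u\|_n^2+\frac{I\,V(u)^2}{L}+\frac{\bar\sigma^2\,2^DL\ell}{n}\right\}.$$

**Remark.** The initialization makes every partial residual equal to $y/L$, as in Algorithm 2 of He et al. (2019). For $I=1$, no change to the order of updates is involved. The choice $\tau=\mathrm{Var}(y)/L$ and the inverse-gamma draws of $\sigma^2$ and $\tau$ are covered once truncated to the range (3).

### 3.2 Long runs and stationarity

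Stronger shrinkage of the leaves removes the dependence on both $I$ and $D$. It also allows comparison with some non-additive functions. For $W\ge0$, let
$$\mathcal W_W=\Big\{w=1+\sum_{H\in\mathcal H}a_H1_H:\ a_H\ge0,\ \sum_Ha_H\le W\Big\},$$
and write $\langle a,b\rangle_w=\sum_iw_ia_ib_i$, with norm $\|\cdot\|_w$. The additive case is $W=0$.

**Theorem 2.** *Fix $W\ge0$, $\sigma=\bar\sigma$, and a nonrandom $\tau$ with $\eta\le1/\{256(1+W)^2\}$. If $W=0$, let $D\le\infty$ be arbitrary; otherwise let $D=\infty$. Draw the initial forest from $\Pi_0$ and use random updates. Then $\mathbb E\|F_t-f\|_n^2\le C\mathcal R_2(t)$ for every $t\ge0$, where*
$$\mathcal R_2(t)=\inf_{u,\ w\in\mathcal W_W}\left\{\frac{\|f-u/w\|_w^2}{n}+\frac{V(u)^2}{\eta L}\right\}+\frac{\sigma^2\ell\,(L+\eta W^2L^2)}{n}+(1+W)e^{-t/(2L)}\|f\|_n^2 .$$
*For every $y$, the chain of trees and leaf values has a unique stationary distribution, to which it converges geometrically in total variation from every forest. A draw from that distribution has risk at most $C\mathcal R_2(\infty)$.*

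**Remark.** When $D=\infty$, growth is restrained only by the null cutpoint, under the usual prior $\alpha(1+d)^{-\beta}$. Unlike the stationarity theorem of He and Hahn (2023), Theorem 2 involves no joint redraw of the leaf values. By convexity, the bounds of both theorems pass to averages of draws, which are what XBART reports.

### 3.3 Rates of convergence

**Corollary 1.** *Let $V\ge\bar\sigma\sqrt{\ell/n}$.*

*(a) Suppose $V(f)\le V$, and take $L=\lceil(V/\bar\sigma)\sqrt{n/\ell}\,\rceil$. Then $\mathcal R_1\le CI^22^D\bar\sigma V\sqrt{\ell/n}$. With $W=0$ and $\eta=1/256$,*
$$\mathcal R_2(t)\le C\bar\sigma V\sqrt{\ell/n}\qquad\text{for }2L\log L\le t\le\infty.$$

*(b) Suppose $f=u/w$ with $V(u)\le V$ and $w\in\mathcal W_W$. Put $\tilde V=(1+W)V$, and take $\eta=1/\{256(1+W)^2\}$ and $L=\lceil(\tilde V^2n/(\bar\sigma^2\ell))^{1/3}\rceil$. Then*
$$\mathcal R_2(t)\le C\tilde V^{4/3}(\bar\sigma^2\ell/n)^{1/3}\qquad\text{for }2L\log L\le t\le\infty.$$

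*Proof.* In both cases $\|f\|_n\le V$, and $e^{-t/(2L)}\le1/L$ on the stated range. Substitute the values of $L$ and $\eta$. ∎

Part (b) allows any denominator $1+\sum_jw_j(x_j)$ with nonnegative monotone components and $\sum_j\max w_j\le W$. An example on $[0,1]^p$ is the share $x_1/(1+x_1+\dots+x_s)$, which has an interaction of order $s$. The exponent $1/3$ does not depend on $s$.

The next proposition shows that the rate in part (a) cannot be improved. It also shows that no sum of trees with at most $n$ leaves each can improve the term $V^2/L$, in population risk, by more than a logarithm.

**Proposition 1.** *(a) Fix $V,\bar\sigma>0$, let the errors be $N(0,\bar\sigma^2)$, and suppose $p\ge n$ and $\log p=o(n)$. For all large $n$ there is a design such that*
$$\inf_{\hat f}\sup_{V(f)\le V}\mathbb E\|\hat f-f\|_n^2\ge c\,\bar\sigma V\sqrt{\ell/n},$$
*where $c>0$ is an absolute constant.*

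*(b) Let $x$ be uniform on $\{0,1\}^p$, let $s=\lceil2L\log_2n\rceil\le p$, and let $f=(V/s)\sum_{j\le s}x_j$. Every sum $F$ of $L$ trees with at most $n$ leaves each satisfies $\mathbb E_x(F-f)^2\ge V^2/(8s)$.*

Part (a) is the familiar lower bound for $\ell_1$ balls (Raskutti et al., 2011). Both parts are proved in Appendix B. Appendix C converts the upper bounds to out-of-sample risk for draws clipped to a bound on $|f|$. The rates are unchanged for bounded depth, and lose at most a factor $\ell$ for unrestricted depth.

## 4 Warm-start BART MCMC

For fixed $\sigma$ and $\tau$, the BART posterior $\Pi_y$ has density proportional to $\exp\{-\|y-F\|^2/(2\sigma^2)\}$ with respect to $\Pi_0$.

**Theorem 3.** *Consider the setting of Theorem 1 or Theorem 2, with $\sigma=\bar\sigma$ and $\tau$ fixed and nonrandom. Let $t$ be a finite time covered by that theorem, and let $\mathcal R$ be $\mathcal R_1$ or $\mathcal R_2(t)$ accordingly. Let $\nu_y$ be the law of the forest at time $t$, given $y$. Then*
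$$\mathbb E\,\mathrm{KL}(\nu_y\|\Pi_y)\le Cn\mathcal R/\sigma^2.$$
*Moreover, if $\mathcal K_y$ is any Markov kernel leaving $\Pi_y$ invariant, the fit $F^\sharp$ of a forest drawn from $\nu_y\mathcal K_y$ satisfies*
$$\mathbb E\|F^\sharp-f\|_n^2\le C\mathcal R.$$

**Remark.** The kernel may represent any fixed number of iterations of any valid BART sampler, in cyclic or random order. Under the tuning of Corollary 1(a), with $I$ and $D$ bounded in the short-run setting, every iterate of warm-start BART therefore attains the minimax rate. The divergence bound has the order used to justify variational approximations. It does not imply closeness in total variation or coverage of credible intervals.

## 5 Proofs

### 5.1 Notation and properties of a single tree

Let $\|R\|_*=\max_{H\in\mathcal H}|\langle R,1_H\rangle|$, so that $\langle R,u\rangle\le V(u)\|R\|_*$ and $\|u\|^2\le nV(u)^2$. For a tree $T$, let $k$ be its number of leaves, $P_T$ the projection onto the span of its leaf indicators, and
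$$G=\sum_{A\text{ leaf}}\frac{s_A^2}{\lambda+n_A}.$$
Write $Q$ for the law of $T$ given $(R,\sigma,\tau)$, and $\bar G=E_QG$.

Two standard inequalities are used repeatedly. The first is the Donsker–Varadhan inequality,
$$E_Q\phi\le\mathrm{KL}(Q\|P)+\log E_Pe^\phi ,\tag{4}$$
valid for any two laws $Q$ and $P$. The second is that, for a fixed symmetric matrix $M$ with eigenvalues in $[0,1]$,
$$\mathbb E\exp\{\varepsilon^{\top}M\varepsilon/(4\bar\sigma^2)\}\le\exp(\operatorname{tr}M/2).\tag{5}$$
Indeed, for a standard Gaussian vector $z$, the left side equals $\mathbb E\exp\{z^\top M^{1/2}\varepsilon/(\sqrt2\bar\sigma)\}$. This is at most $\mathbb Ee^{z^\top Mz/4}=\det(\mathrm{Id}-M/2)^{-1/2}\le e^{\operatorname{tr}M/2}$.

**Lemma 1 (Leaf values).** *Conditionally on $R,\sigma,\tau$ and $T$,*
$$E\langle R,g\rangle=G,\qquad E(\|g\|^2+\lambda\|\mu\|^2)=G+\sigma^2k,\qquad E\|g\|^2\le\eta(G+\sigma^2).$$
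*Consequently,*
$$E(\|R-g\|^2+\|g\|^2)=\|R\|^2-2\lambda E\|\mu\|^2+2\sigma^2k.\tag{6}$$

*Proof.* By (2), $E\mu_As_A=s_A^2/(\lambda+n_A)$ and $(\lambda+n_A)E\mu_A^2=s_A^2/(\lambda+n_A)+\sigma^2$. Sum over leaves, using $n_A/(\lambda+n_A)\le n_A/\lambda$ for the inequality. Expanding the square gives (6). ∎

**Lemma 2 (Cutpoints).** *For every $R$, $\sigma$ and $\tau$:*

*(a)* $\ \mathrm{KL}(Q\|\pi)+E_Qk\le\bar G/\sigma^2+\log(1+\eta)+C$.

*(b)* $\ \|R\|_*^2\le(\lambda+n)\big[\bar G+C\sigma^2\{\ell+\log(1+\eta)\}\big]$.

*(c) If $D=\infty$ and $\eta\le1$, then for every $H\in\mathcal H$,*
$$E_Q\sum_{A\text{ leaf}}\frac{s_As_{A\cap H}}{\lambda+n_A}\ge-C\sigma\sqrt{\eta\ell}\,\big(E_Q\|P_TR\|^2\big)^{1/2}.$$

See Appendix A for the proof. Part (a) says that a tree becomes complex only by explaining its target. Part (b) says that it detects any substantial correlation with a stump. Part (c) says that growth seldom stops at a node that could be cut into two parts with large sums of opposite sign.

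### 5.2 Proof of Theorem 1

Fix $u$, and put $V=V(u)$, $\xi=y-u$ and $\rho_t=\min(t/L,1)$. Let $\tilde F_t$ be the sum of the current fits, excluding initial fits $y/L$ that have not yet been replaced. Let $S_t$ be the sum of the squared norms of the same fits. With $e_t=\tilde F_t-\rho_tu$, the residual is $r_t=y-F_t=\rho_t\xi-e_t$. Define
$$U_t=\|r_t\|^2-\rho_t^2\|\xi\|^2+S_t=\|e_t\|^2-2\rho_t\langle\xi,e_t\rangle+S_t,\qquad U_0=0.$$

*Noise.* Let $\Xi$ be the largest norm of a projection of $\xi$ onto a space spanned by $u$ and the leaf indicators of $L$ trees of depth at most $D$. Then $|\langle\xi,e_t\rangle|\le\Xi\|e_t\|$ for all $t$. There are at most $(np+1)^{2^DL}$ such spaces, each of dimension at most $2^DL+1$. Summing (5) over their projections and applying Jensen's inequality gives
$$\mathbb E\Xi^2\le2\|f-u\|^2+C\bar\sigma^22^DL\ell.\tag{7}$$

*One update.* Let $R_t$, $g^{(t)}$ and $\mu^{(t)}$ be the target, new fit and new leaf values in the passage from time $t$ to $t+1$. By (6),
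$$\mathbb E(U_{t+1}-U_t)\le\mathbb E\Delta_t-2\mathbb E\lambda_t\|\mu^{(t)}\|^2+2\bar\sigma^22^D,$$
with $\Delta_t$ defined as follows.

For $t<L$, we have $R_t=r_t+y/L$, so $R_t-u/L=\rho_{t+1}\xi-e_t$. Hence
$$\Delta_t:=\|R_t\|^2-\|r_t\|^2-(\rho_{t+1}^2-\rho_t^2)\|\xi\|^2=\frac2L\langle R_t,u\rangle-\frac2L\langle\xi,e_t\rangle-\frac{\|u\|^2}{L^2}.$$

For $t\ge L$, we have $R_t=r_t+g_h$, and
$$\Delta_t:=\|R_t\|^2-\|r_t\|^2-\|g_h\|^2=2\langle r_t,g_h\rangle .$$
This is where the random order enters: the average over $h$ is $2\langle r_t,F_t\rangle/L$. Since $F_t=u+e_t$ and $E_hR_t=r_t+F_t/L$,
$$\langle r_t,F_t\rangle=E_h\langle R_t,u\rangle-\frac{\langle u+e_t,u\rangle}{L}+\langle\xi,e_t\rangle-\|e_t\|^2\le E_h\langle R_t,u\rangle+\frac{\Xi^2}3.$$
The last step uses $-\langle u+e_t,u\rangle\le\|e_t\|^2/4$.

In both cases, Lemma 2(b) and (3) give
$$\frac2L\langle R_t,u\rangle\le\frac{2V}{L}\sqrt{2n(\bar G_t+C\bar\sigma^2\ell)}\le\frac{\bar G_t+C\bar\sigma^2\ell}{4I}+\frac{8InV^2}{L^2},$$
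while Lemma 1 gives $\mathbb E\bar G_t\le\mathbb E\|g^{(t)}\|^2+\mathbb E\lambda_t\|\mu^{(t)}\|^2$.

*Summation.* Let $\Lambda=\max_{t\le IL}\mathbb E(\|e_t\|^2+S_t)$, which is finite by (6) and induction. Every fit that has been grown is either still present or has been discarded. Thus, for $t\le IL$,
$$\sum_{s<t}\mathbb E\|g^{(s)}\|^2=\mathbb ES_t+\frac1L\sum_{L\le s<t}\mathbb ES_s\le I\Lambda .$$
Adding the one-update bounds, and using the second expression for $U_t$, yields
$$\mathbb E(\|e_t\|^2+S_t)+\sum_{s<t}\mathbb E\lambda_s\|\mu^{(s)}\|^2\le4\sqrt{\Lambda\,\mathbb E\Xi^2}+\frac\Lambda4+CI\left(\mathbb E\Xi^2+\bar\sigma^22^DL\ell+\frac{InV^2}{L}\right).$$
Now $4\sqrt{\Lambda\mathbb E\Xi^2}\le\Lambda/4+16\mathbb E\Xi^2$. Maximizing over $t$ shows that $\Lambda$, and hence the whole right side, is at most a constant times the last term.

For $t\ge L$, we have $\|F_t-f\|^2\le2\|e_t\|^2+2\|f-u\|^2$. Insert (7) and minimize over $u$ to obtain the theorem. The same argument gives
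$$\sum_{s<IL}\mathbb E\lambda_s\|\mu^{(s)}\|^2\le Cn\mathcal R_1.\tag{8}$$
∎

### 5.3 Proof of the risk bound in Theorem 2

Fix $u$ and $w\in\mathcal W_W$. Put $V=V(u)$, $\delta=f-u/w$ and $\bar w=1+W$, so that $1\le w_i\le\bar w$ and $\bar w^2\eta\le1/256$. In this subsection, let
$$e_t=F_t-f,\qquad S_t=\sum_h\|g_h\|_w^2,\qquad\Phi_t=\|e_t\|_w^2+6S_t,\qquad\Gamma_t=\mathbb E\bar G_t,$$
and let $b=\|\delta\|_w^2+\lambda V^2/L+\sigma^2\ell(L+\eta W^2L^2)$.

**Lemma 3 (Drift).** *For any law of the current forest with $\mathbb E\Phi_t<\infty$, a random update satisfies*
$$\mathbb E\Phi_{t+1}+\Gamma_t\le\Big(1-\frac1{2L}\Big)\mathbb E\Phi_t+\frac{Cb}{L}.$$

*Proof.* Drop the subscript $t$. Let $g_h$ be the discarded fit and $g$ its replacement. Since $R=\varepsilon-e+g_h$,
$$\|e_{t+1}\|_w^2=\|e-g_h\|_w^2+2\langle\varepsilon,g\rangle_w-2\langle R,g\rangle_w+\|g\|_w^2.\tag{9}$$

We first record a bound on the noise. Suppose $M_T$ is a symmetric matrix depending only on $T$, with eigenvalues in $[0,1]$ and trace at most $k$. Apply (4), conditionally on the data, the past and $h$, with $P=\pi$ and
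$$\phi(T)=\varepsilon^\top M_T\varepsilon/(4\sigma^2)-k/2.$$
By Jensen's inequality and (5), $\mathbb E\log E_\pi e^\phi\le0$. Lemma 2(a) therefore gives
$$\mathbb E\,\varepsilon^\top M_T\varepsilon\le4(\Gamma+C\sigma^2).\tag{10}$$
The four terms of (9) are now bounded in turn.

1. *Discarding the old tree.* Averaging over $h$ and writing $F=e+\delta+u/w$,
$$E_h\|e-g_h\|_w^2=\|e\|_w^2-\frac2L\langle e,F\rangle_w+\frac SL\le\Big(1-\frac1L\Big)\|e\|_w^2+\frac{\|\delta\|_w^2+S}{L}-\frac2L\langle e,u\rangle .$$
Here $-\langle e,u\rangle=\langle R,u\rangle-\langle g_h,u\rangle-\langle\varepsilon,u\rangle$, and the last term has mean zero. Since $n\le\lambda$, Lemma 2(b) and $\|u\|^2\le nV^2$ give
$$\frac2L\langle R,u\rangle\le\frac{\bar G}4+C\sigma^2\ell+\frac{8\lambda V^2}{L^2},\qquad-\frac2L\langle g_h,u\rangle\le\|g_h\|_w^2+\frac{\lambda V^2}{L^2}.$$
Thus
$$\mathbb E\|e-g_h\|_w^2\le\Big(1-\frac1L\Big)\mathbb E\|e\|_w^2+\frac{2\mathbb ES}{L}+\frac\Gamma4+\frac{Cb}{L}.$$

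2. *Fitting the noise.* Let $z_A=\sum_{i\in A}w_i\varepsilon_i$. The matrix $M_T=\sum_A(w1_A)(w1_A)^\top/(n\bar w^2)$ is positive semidefinite with trace at most one. By (10), $\mathbb E\sum_Az_A^2\le4n\bar w^2(\Gamma+C\sigma^2)$. Since $\sum_A\bar\mu_A^2\le G/\lambda$, the Cauchy–Schwarz inequality yields
$$2\mathbb E\langle\varepsilon,g\rangle_w=2\mathbb E\sum_A\bar\mu_Az_A\le4\bar w\sqrt\eta\,(\Gamma+C\sigma^2)\le\frac\Gamma4+C\sigma^2.$$

3. *Fitting the target.* If $W=0$, then $\mathbb E\langle R,g\rangle_w=\Gamma$. In general, expand $w=1+\sum_Ha_H1_H$ and use $a_H\ge0$ with Lemma 2(c):
$$-2\mathbb E\langle R,g\rangle_w\le-2\Gamma+CW\sigma\sqrt{\eta\ell\,\mathbb E\|P_TR\|^2}\le-2\Gamma+\frac{\mathbb E\|P_TR\|^2}{48L}+CLW^2\sigma^2\eta\ell.$$
By (10) with $M_T=P_T$,
$$\mathbb E\|P_TR\|^2\le3\{\mathbb E\|e\|_w^2+\mathbb ES+4(\Gamma+C\sigma^2)\}.$$
Hence
$$-2\mathbb E\langle R,g\rangle_w\le-\frac74\Gamma+\frac{\mathbb E\|e\|_w^2+\mathbb ES}{16L}+\frac{Cb}L.$$

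4. *Size of the new tree.* Lemma 1 gives $\mathbb E\|g\|_w^2\le\bar w\eta(\Gamma+\sigma^2)\le(\Gamma+\sigma^2)/256$.

Finally, $\mathbb ES_{t+1}=(1-1/L)\mathbb ES+\mathbb E\|g\|_w^2$. Adding six times this identity to the four bounds gives
$$\mathbb E\Phi_{t+1}\le\Big(1-\frac{15}{16L}\Big)\mathbb E\|e\|_w^2+\Big(6-\frac{63}{16L}\Big)\mathbb ES-\Big(\frac54-\frac7{256}\Big)\Gamma+\frac{Cb}L,$$
which implies the lemma. ∎

For a forest drawn from $\Pi_0$, we have $\mathbb E\Phi_0=\|f\|_w^2+7L\tau\sum_iw_i\le\bar w\|f\|^2+\sigma^2L$. Iterate Lemma 3, use $\Phi_t\ge\|F_t-f\|^2$, and minimize over $u$ and $w$. The result is
$$\mathbb E\|F_t-f\|^2+\sum_{s<t}\Big(1-\frac1{2L}\Big)^{t-1-s}\Gamma_s\le Cn\mathcal R_2(t).\tag{11}$$
This proves the risk bound at finite times. ∎

### 5.4 Stationarity of the forest algorithm

We use Harris' theorem in the following form (Hairer and Mattingly, 2011). Suppose that a kernel $\mathcal P$ satisfies $\mathcal P\Phi\le\gamma\Phi+a$ for a finite function $\Phi\ge0$ and constants $\gamma<1$ and $a<\infty$. Suppose also that on each sublevel set of $\Phi$, the kernel dominates a positive multiple of some probability measure. Then $\mathcal P$ has a unique invariant law, and converges to it geometrically in total variation from every state.

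Fix $y$, and let $\mathcal P$ be the kernel of one sweep. Its state space is a finite union of Euclidean spaces, one for each $L$-tuple of trees.

1. Apply Lemma 3 with $f=y$, $\varepsilon=0$, $u=0$, $W=0$ and a deterministic initial forest. Iterating $L$ times gives the drift condition for $\Phi=\|y-F\|^2+6\sum_h\|g_h\|^2$.

2. Leaves are nonempty, so $\Phi$ dominates the sum of all squared leaf values. Its sublevel sets are therefore compact.

3. With probability $L^{-L}$, the next sweep visits $1,\dots,L$ in order. By (1) and (2), the resulting forest then has a density that is strictly positive and jointly continuous in the old and new leaf values. This density is bounded below on compact sets, which gives the domination.

Thus $\mathcal P$ has a unique invariant law. Its image under one update is also $\mathcal P$-invariant, so the same law is the unique stationary distribution for single updates. The risk bound for a stationary draw follows from (11) and Fatou's lemma. This completes the proof of Theorem 2. ∎

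### 5.5 Proof of Theorem 3

*Divergence from the prior.* We first show that
$$\mathbb E\,\mathrm{KL}(\nu_y\|\Pi_0)\le Cn\mathcal R/\sigma^2.\tag{12}$$
Condition on $y$ and on the sequence of indices. Call an update *final* if its index is not visited again before time $t$. Compare the actual run with a run in which every final update draws its tree and leaf values from the prior. The second run ends with law $\Pi_0$: in Theorem 1 every index is visited, and in Theorem 2 the unvisited trees are prior draws.

The chain rule, data processing and convexity of the divergence now bound the left side of (12) by $\mathbb E\sum_{s\text{ final}}\kappa_s$. Here $\kappa_s$ is the divergence of update $s$ from a prior draw. By (2) and the formula for the divergence between Gaussian laws,
$$\kappa_s\le\mathrm{KL}(Q_s\|\pi)+\frac12E_{Q_s}\sum_A\left\{\frac{\lambda\bar\mu_A^2}{\sigma^2}+\log\Big(1+\frac{n_A}\lambda\Big)\right\}.$$

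In the setting of Theorem 1, every tree has $\pi(T)\ge\exp(-C2^D\ell)$, and $\log(1+\eta)\le C\ell$. There are $L$ final updates, so (12) follows from (8).

In the setting of Theorem 2, Lemma 2(a) gives $\kappa_s\le C(\bar G_s/\sigma^2+1)$. Given the run up to and including update $s$, that update is final with probability $(1-1/L)^{t-1-s}$. So (12) follows from (11).

*Free energy.* Let $f_0=f$ in the first setting and $f_0=0$ in the second. For a law $\nu$ on forests, define
$$\mathcal A(\nu)=E_\nu\|F-f\|^2+2\sigma^2\mathrm{KL}(\nu\|\Pi_0),\qquad\mathcal J(\nu)=\mathcal A(\nu)-2E_\nu\langle\varepsilon,F-f_0\rangle .$$
Then $\mathcal A(\nu)$ is finite exactly when $\mathrm{KL}(\nu\|\Pi_y)$ is finite. In that case $\mathcal J(\nu)-2\sigma^2\mathrm{KL}(\nu\|\Pi_y)$ does not depend on $\nu$.

We claim that there is a function $\Upsilon$ of the data, with $\mathbb E\Upsilon\le Cn\mathcal R$, such that all these laws satisfy
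$$|\mathcal J(\nu)-\mathcal A(\nu)|\le\tfrac12\mathcal A(\nu)+\Upsilon.\tag{13}$$

In the first setting, define $\Xi$ as in Section 5.2 with $f$ in place of $u$. The derivation of (7) does not use additivity, so $\mathbb E\Xi^2\le C\sigma^22^DL\ell$. Since $2|\langle\varepsilon,F-f\rangle|\le\frac12\|F-f\|^2+2\Xi^2$, we may take $\Upsilon=2\Xi^2$.

In the second setting, (4) and the symmetry of the leaf prior give $2|E_\nu\langle\varepsilon,F\rangle|\le\sigma^2\mathrm{KL}(\nu\|\Pi_0)+\Upsilon$, where
$$\Upsilon=\sigma^2\log E_{\Pi_0}e^{2\langle\varepsilon,F\rangle/\sigma^2}=\sigma^2L\log E_\pi\exp\left\{\frac{\varepsilon^\top M_T\varepsilon}{4\sigma^2}\right\},\qquad M_T=\frac8\lambda\sum_A1_A1_A^\top.$$
As $\operatorname{tr}M_T=8\eta\le1$, inequality (5) gives $\mathbb E\Upsilon\le\sigma^2L$. This proves the claim.

*Conclusion.* Data processing and the invariance of $\Pi_y$ give $\mathcal J(\nu_y\mathcal K_y)\le\mathcal J(\nu_y)$. By (13),
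$$\mathcal A(\nu_y\mathcal K_y)\le3\mathcal A(\nu_y)+4\Upsilon,$$
$$2\sigma^2\mathrm{KL}(\nu_y\|\Pi_y)=\mathcal J(\nu_y)-\mathcal J(\Pi_y)\le\tfrac32\mathcal A(\nu_y)+2\Upsilon .$$
The risk bound for XBART and (12) give $\mathbb E\mathcal A(\nu_y)\le Cn\mathcal R$. Taking expectations proves both assertions. ∎

## 6 Discussion

The accuracy of an XBART forest can be established without identifying its stationary distribution, and without showing that any regrown tree improves on the one it replaces. Three facts suffice. A new tree responds to any strong marginal signal, its complexity is bounded by what it explains, and a randomly chosen old tree is on average a fraction $1/L$ of the ensemble. For high-dimensional additive regression, these facts give the minimax rate, where the corresponding bound for CART and random forests is logarithmic.

The results have limits. The proofs use random order after the first sweep, and make no claim about repeated cyclic sweeps. They do not cover the variable subsampling and cutpoint grids used in software. The optimal $L$ depends on $V/\bar\sigma$, although $L\asymp\sqrt{n/\ell}$ gives the right dependence on $n$ and $p$ without that knowledge. Optimality is asserted only for $p\ge n$, since faster rates exist in fixed dimension. The exponent $1/3$ for ratios is not claimed to be optimal, and the bounds are uninformative for pure interactions such as parities. Finally, Theorem 3 concerns estimation error, and leaves unexplained the improved interval coverage that He and Hahn (2023) observe under warm starts.

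## Appendix A: Properties of the sampled cutpoints (Lemma 2)

Let $J(T)$ be the sum of $-\log(1-q_d)$ over the nodes of $T$ that have candidates. We first show that
$$E_\pi e^{2J+k}\le C.\tag{14}$$
Let $a_d\ge1$ be the largest prior expectation of $\exp(2J+\text{number of splits})$ for a subtree rooted at depth $d$. Set $a_d=1$ if there is no node at that depth, as happens for $d\ge n$. Then
$$a_d\le(1-q_d)^{-2}(1+e\,q_d\,a_{d+1}^2).$$
If $q_d\le1/20$ and $a_{d+1}\le2$, the right side is less than $2$. By downward induction, $a_d\le2$ whenever $q_d\le1/20$. The number of remaining depths depends only on $\alpha$ and $\beta$, so $a_0\le C$. A tree has $k-1$ splits, and (14) follows.

Write $Z_0$ and $m_0$ for the values of $Z_A$ and $m(A)$ at the root. The ratios $B_A(c)$ in (1) telescope, so
$$\frac{Q(T)}{\pi(T)}=e^{J(T)}\,\frac{\prod_{A\text{ leaf}}m(A)}{m_0\prod_{A\text{ node}}Z_A}\le\frac{\exp\{J(T)+G/(2\sigma^2)\}}{Z_0m_0}.$$
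Take logarithms and expectations under $Q$. By (4) and (14), $2E_QJ+E_Qk\le\mathrm{KL}(Q\|\pi)+C$. Eliminating $E_QJ$ gives
$$\mathrm{KL}(Q\|\pi)+E_Qk+2\log(Z_0m_0)\le\bar G/\sigma^2+C.\tag{15}$$

*Part (a).* Use $Z_0m_0\ge m_0\ge(1+\eta)^{-1/2}$ in (15).

*Part (b).* A nonempty proper subset $H\in\mathcal H$ is a child under some candidate at the root. Since $\omega_0\ge\alpha$,
$$Z_0m_0\ge\frac{\alpha}{np}\,m(H)m(H^c)\ge\frac{\alpha}{np(1+\eta)}\exp\left\{\frac{s_H^2}{2\sigma^2(\lambda+n)}\right\}.$$
The final bound also holds when $H$ is the full sample, because $Z_0\ge1$. Insert it in (15) and drop the two nonnegative terms on the left.

*Part (c).* Suppose that a leaf $A$ has $s_As_{A\cap H}<0$. Then $A\cap H$ and $A\setminus H$ are nonempty, and $|s_{A\setminus H}|\ge|s_A|$. Since $D=\infty$, these two sets form a candidate $c$. Using $\eta\le1$,
$$\log B_A(c)\ge\frac{s_{A\cap H}^2}{2\sigma^2(\lambda+n_A)}-\log2.$$
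Also $Z_A\ge\alpha n^{-\beta}B_A(c)/(np)$, because $1+d\le n$. Therefore every leaf, whatever the signs, satisfies
$$\frac{s_As_{A\cap H}}{\lambda+n_A}\ge-\sigma|s_A|\sqrt{2(\log Z_A+C\ell)/\lambda}.$$
By the Cauchy–Schwarz inequality, the expected sum over leaves is at least
$$-\sigma\sqrt{2/\lambda}\,\Big(E_Q\sum_A\frac{s_A^2}{n_A}\Big)^{1/2}\Big(E_Q\sum_An_A(\log Z_A+C\ell)\Big)^{1/2}.$$
The first sum is $\|P_TR\|^2$. For the second, let $A(i)$ be the leaf containing observation $i$. That observation passes through at most $n$ nodes, and growth stops at a node $A$ with conditional probability $1/Z_A$. Hence $Q(Z_{A(i)}>z)\le n/z$, and $E_Q\log Z_{A(i)}\le1+\log n$. The second expectation is thus at most $Cn\ell$, which proves (c). ∎

## Appendix B: Lower bounds (Proposition 1)

*Part (a).* This is a standard application of Fano's inequality. Let $m=\lceil a(V/\bar\sigma)\sqrt{n/\ell}\,\rceil$ for a large absolute constant $a$. Then $m\to\infty$, $m\ell=o(n)$, and $m\le\sqrt p$ for large $n$.

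Form $m$ disjoint groups of $q=\lfloor\sqrt p\rfloor$ variables, and consider selections $z$ of one variable from each group. Greedy packing gives a family $\mathcal Z$ of selections, any two of which differ in at least $m/2$ groups, with $|\mathcal Z|\ge q^m/(2^mq^{m/2})$. Thus $\log|\mathcal Z|\ge c'm\ell$ for an absolute constant $c'>0$.

Fill the design with independent random signs, and put $f_z=(V/2m)\sum_{j\in z}x_j$. Each column has the form $1_H-1_{H^c}$, so $V(f_z)\le V$. For $z\ne z'$, the squared entries of $f_z-f_{z'}$ are independent, with a common mean $\theta\ge V^2/(4m)$ and second moment at most $3\theta^2$. The lower-tail Chernoff bound for nonnegative variables shows that
$$\|f_z-f_{z'}\|_n^2\ge V^2/(8m)$$
except with probability $e^{-n/24}$. There are only $e^{o(n)}$ pairs. By Markov's inequality, the average of $\|f_z\|_n^2$ over $\mathcal Z$ is at most $V^2/(2m)$ with probability at least one half.

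Fix a design with both properties. The average divergence of the law of $y$ under $f_z$ from its law under $f=0$ is at most $nV^2/(4m\bar\sigma^2)\le m\ell/(4a^2)$. For large $a$ this is at most $\frac14\log|\mathcal Z|$. Fano's inequality then gives a minimax risk of at least a constant times $V^2/m$.

*Part (b).* Each leaf that meets $\{0,1\}^p$ does so in a subcube, and a subcube fixing $d$ coordinates has probability $2^{-d}$. The expected number of coordinates fixed by the leaf containing $x$ is therefore the entropy of that leaf, which is at most $\log_2n$. The cells of the common refinement of the $L$ trees are subcubes fixing, on average, at most $L\log_2n\le s/2$ coordinates. The function $F$ is constant on each cell. The average variance of $f$ within cells is at least $(V/s)^2(s/2)/4=V^2/(8s)$. ∎

## Appendix C: Out-of-sample risk

Suppose that the rows of the design are independent draws from a law $P_x$, and that the assumption on the errors holds conditionally on them.

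**Proposition 2.** *Let $|f|\le B$. Let $F$ be any data-dependent sum of trees, with $K$ leaves in total, and let $F^B$ be $F$ clipped to $[-B,B]$. Then*
$$\mathbb E\|F^B-f\|_{L^2(P_x)}^2\le8\,\mathbb E\|F-f\|_n^2+CB^2\ell\,\mathbb EK/n.$$

*Proof.* Theorem 11.2 of Györfi et al. (2002) states that a class $\mathcal G$ of functions bounded by $B'$ satisfies
$$\mathbb P\big(\exists g\in\mathcal G:\ \|g\|_{L^2(P_x)}>2\|g\|_n+\zeta\big)\le3\,\mathbb E\,\mathcal N(\sqrt2\zeta/24)\,\exp\{-n\zeta^2/(288B'^2)\},$$
where $\mathcal N$ is the empirical $L^2$ covering number of $\mathcal G$ on $2n$ sample points.

Apply this with $B'=2B$ to the functions $F^B-f$ for a given $K$. Listing the nodes in order shows that such forests divide $2n$ points in at most $e^{CK\ell}$ ways. Each division gives a linear space of dimension at most $K$. By Theorems 9.4 and 9.5 of the same book, its clipped version has covering number at most $e^{CK\ell}$ at the required radius whenever $\zeta\ge B/\sqrt n$.

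Take $\zeta^2=CB^2(K\ell+z)/n$ with $C$ large, so that the displayed probability is at most $e^{-K-z}$. Sum over $K$, integrate over $z>0$, and use $\|F^B-f\|_n\le\|F-f\|_n$. ∎

For bounded depth, $K\le2^DL$, so Corollary 1(a) holds out of sample with the same dependence on $n$ and $p$. In the setting of Theorem 2, a tree grown at update $s$ survives to time $t$ with probability $(1-1/L)^{t-1-s}$. Lemma 2(a), (11) and (14) then give $\mathbb EK\le Cn\mathcal R_2(t)/\sigma^2$, conditionally on the design. For unrestricted depth, the bounds of Corollary 1 therefore hold out of sample after multiplication by $C(1+B^2\ell/\sigma^2)$.
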